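# Gaussian and Multiplier Bootstrap Approximations for $q$-Convex Functions of the Top $k$ Order Statistics: The Optimal Range of $k$ up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study statistics built from the $k$ largest absolute coordinates of a normalized sum of $n$ iid random vectors in $\mathbb R^p$. The coordinates are sub-exponential with variances bounded below, and their correlations are arbitrary. The statistics are monotone, and convex in the $q$th powers of the coordinates for some $q>1$. Examples are sums of the largest squares and top-$k$ $\ell_q$ norms. We prove that the Gaussian and Gaussian multiplier bootstrap approximations are valid in Kolmogorov-Smirnov distance, uniformly over this class, for $k$ up to $n$ divided by a power of $\ln(pn)$. Both can fail when $k$ is of order $n$. For $q$-convex symmetric norms of the whole vector, the Gaussian approximation holds up to a displacement of the optimal order $n^{-1/2}$, apart from logarithmic factors. A shift of polylogarithmic size is allowed, and with such shifts the Kolmogorov-Smirnov result is false for $q=1$.

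## 1 Introduction

A test based on the maximum coordinate loses power when the signal is spread over many coordinates. A common remedy is to combine the $k$ largest ones. Its calibration raises a basic question: how large may $k$ be if nothing is assumed about the correlations?

Let $X_1,\dots,X_n$ be iid centered random vectors in $\mathbb R^p$ with covariance matrix $\Sigma$, where $n\ge8$ and $p\ge2$. Put
$$T=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad Q\sim N(0,\Sigma),\qquad G=\frac1{\sqrt n}\sum_{i=1}^ne_i(X_i-\overline X),$$
where the $e_i$ are iid $N(0,1)$ and independent of the data. For $x\in\mathbb R^p$, let $x_{(1)}\ge\dots\ge x_{(p)}$ be the ordered coordinates and $x_{[1]}\ge\dots\ge x_{[p]}$ the ordered absolute values. We write $x_\psi=\psi(x_{[1]},\dots,x_{[k]})$ and compare the laws of $T_\psi$, $Q_\psi$ and $G_\psi$.

For maxima and rectangles, the theory of Chernozhukov, Chetverikov and Kato [4,5] is now essentially complete. Gao and Zhang [9] obtained the rate $n^{-1/3}$ under arbitrary covariance. Lopes and Masini [13] and Chernozhukov, Chetverikov, Kato and Koike [6] obtained $n^{-1/2}$, up to logarithms.

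Much less is known when $k$ grows. Ding, Li, Shi, Sun and Zhang [7] bounded the Kolmogorov-Smirnov distance for monotone quasi-convex $\psi$ by $k^{7/2}n^{-1/4}$, up to logarithms, under a lower bound on the $k$-sparse eigenvalues of $\Sigma$. This requires $k=o(n^{1/14})$. Their proof approximates $\{x_\psi\le t\}$ by a polytope. Even the sharp polytope bound [6, Corollary 3] contains the logarithm of the number of facets divided by $\sqrt n$. With $\binom pk$ facets and $k\le p/2$, it cannot go beyond $k=o(\sqrt n)$. Related results cover adaptive top-$k$ norm tests [17], $\ell_q$ norms of the whole vector [10], Euclidean balls [8], and the single $k$th largest coordinate [12,15].

We consider $\psi$ that satisfy the conditions of [7] as functions of $(u_1^q,\dots,u_k^q)$ for some $q>1$. Assume sub-exponential coordinates with variances bounded below, and fix $q$ and the tail scale. We prove the following, with no condition on the correlations.

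1. Both approximations have error $\lesssim\{k\ln^{C}(pn)/n\}^{c}$, for universal $C,c>0$. The bound holds jointly for any family of such statistics, and under shifts of polylogarithmic size. The range of $k$ is optimal up to the logarithmic factor.
2. For $q$-convex symmetric norms of all $p$ coordinates, the error is a displacement of order $n^{-1/2}$ up to logarithms, at any fixed probability tolerance. This order is optimal.
3. The minimum $p$-value combination of polylogarithmically many such statistics, each with a continuous Gaussian law, has asymptotically correct size in the same range of $k$.

The exponent $c$ is small and is not computed, so for fixed $k$ the bounds in [7] are better. We do not cover $q=1$ or the nonconvex statistic $T_{[k]}$.

The proof uses no polytopes. It measures a group of coordinates by the Frobenius norm of its covariance matrix. The same quantity controls both the error made in replacing summands by Gaussian ones and the perturbation that the Gaussian law can absorb.

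**Notation.** The letters $C,c$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma^2=v^{\rm T}\Sigma v$. The sum of the absolute values of all $m$th order partial derivatives of $F$ is $\|D^mF\|_1$. Finally, $\mathbb P^*$ is probability given the data.

## 2 Smooth function

Sections 2 and 3 use parameters $L,\lambda,k,\delta$ and a vector $\mu\in\mathbb R^p$ satisfying the following condition.

**(L1)** $L\ge\ln(pn)$, $\|\mu\|_\infty\le L$, $1\le\Sigma_{jj}\le L$ for all $j$, $1/L\le\lambda\le1$, $1\le k\le n$ and $0<\delta<1/2$.

A positive number is *moderate* if it lies between $(L/\delta)^{-C}$ and $(L/\delta)^C$. We write $a\lessapprox b$ for $a\le(L/\delta)^Cb$. Finitely many moderate parameters will be chosen in turn, and each exponent may depend on the earlier ones.

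Let $b_1,\dots,b_p$ be the rows of $\Sigma^{1/2}$. For $w\ge0$ and $A\subset\{1,\dots,p\}$, define
$$\eta(w)=\Big\{\sum_{j,l}\big(\Sigma_{jl}^2+k^{-1}\big)w_jw_l\Big\}^{1/2},\qquad \eta(A)=\eta(1_A),\qquad M_A=\sum_{j\in A}b_jb_j^{\rm T}.$$
The function $\eta$ is convex, positively homogeneous and nondecreasing on $\{w\ge0\}$. Moreover,
$$\eta(A)^2=\|M_A\|_F^2+|A|^2/k,\qquad |A|\le\|M_A\|_F^2,\qquad\eta(A)\le2Lp.\tag{1}$$
In particular, $\eta(A)\ge1$ when $A\ne\emptyset$.

Let $A_\theta(x)=\{j:x_j>\theta\}$. A *cap* with center $l$ is the set $\{j:\Sigma_{jl}\ge1/2\}$. Given an integer $\nu$, call $x$ *$(\sigma,\Lambda)$-regular* if some union $J$ of at most $\nu$ caps satisfies
$$\eta\big(A_{\theta-\sigma}(x)\setminus J\big)\le\Lambda\,\eta\big(A_\theta(x)\big)\quad\text{for all }\theta\in\mathbb R.\tag{2}$$
Thus the level sets grow slowly, apart from a few groups of strongly correlated coordinates.

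**Lemma 2.1.** *Under (L1), there are moderate $R,\Lambda,\nu\ge1$ and $r\le1/11$ such that, with probability at least $1-\delta$, the vector $\mu+Q$ is $(11r,\Lambda)$-regular and $\|\mu+Q\|_\infty\le R$.*

These values are fixed from now on. Call $F\in C^3(\mathbb R^p)$ *tame* if $\|D^mF\|_1\lessapprox1$ everywhere for $m=1,2,3$.

**Lemma 2.2.** *Under (L1), there is a tame $\chi:\mathbb R^p\to[0,1]$ with $\mathbb E\chi(\mu+Q)\ge1-\delta$ and the following property. If $\chi(x+w)>0$ for some $\|w\|_\infty\le r$, then $x$ is $(6r,9\Lambda)$-regular and $\|x\|_\infty\le3R$.*

Carrying a smooth cutoff of the good points through a replacement argument is an idea taken from work on polynomial threshold functions; see Kane [11].

## 3 Theoretical preparations

For an integer $m\le p$, let $\mathcal K_m(\lambda)$ be the class of closed sets $K\subset\mathbb R^p$ such that

- membership of $x$ in $K$ depends only on $x_{(1)},\dots,x_{(m)}$;
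- $x\in K$ and $y\le x$ imply $y\in K$;
- the set $\{(e^{\lambda x_1},\dots,e^{\lambda x_p}):x\in K\}$ is convex.

The class is closed under intersections and under adding a scalar. Its members are convex, by concavity of the logarithm.

### 3.1 Anti-concentration inequality

**Proposition 3.1.** *Assume (L1). Let $M$ be positive semidefinite and put $\kappa_j=b_j^{\rm T}Mb_j$. For $K\in\mathcal K_p(\lambda)$, $x\in\mathbb R^p$, $0<t\le1$ and $s>0$,*
$$\mathbb P(x+\sqrt tQ\in K)-\mathbb P(x+\sqrt tQ+s\kappa\in K)\lesssim\Big(\frac{sL\|M\|_F}{\lambda t}\Big)^{1/7}.$$

The vector $\kappa$ need not lie in the range of $\Sigma$. The role of the Frobenius norm was suggested by the bounds of Ball [1] and Nazarov [14] on Gaussian perimeters of convex sets.

### 3.2 Distributional approximation

Let $S=\sum_{i=1}^n\xi_i$ have covariance matrix $\Sigma'$. Assume the following.

**(L2)** The $\xi_i$ are iid and centered. Either they are Gaussian, or $\|\xi_i\|_\infty\le L/\sqrt n$.

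**(L3)** For some $\epsilon\ge\sqrt{k/n}$ and all $v\in\mathbb R^p$,
$$\max_{j,l}|\Sigma'_{jl}-\Sigma_{jl}|\le\frac{\epsilon}{\sqrt k},\qquad|v^{\rm T}(\Sigma'-\Sigma)v|\le\epsilon\Big(\|v\|_\Sigma^2+\frac{\|v\|_1^2}k\Big).$$

**Proposition 3.2.** *There is a universal $C_1$ with the following property. If (L1)–(L3) hold with $\epsilon\le(\delta/L)^{C_1}$, then every $K\in\mathcal K_p(\lambda)$ satisfies*
$$\mathbb P(\mu+Q+k^{-1/2}\in K)-5\delta\le\mathbb P(\mu+S\in K)\le\mathbb P(\mu+Q-k^{-1/2}\in K)+5\delta.$$
*If $k\le p$ is an integer and $K\in\mathcal K_k(\lambda)$, the terms $\pm k^{-1/2}$ can be deleted.*

## 4 Kolmogorov-Smirnov distances for $T_\psi$

We impose two conditions on the data, with $B_n\ge1$.

**(KS1)** $\mathbb E\exp(|X_{1j}|/B_n)\le2$ for all $j$.

**(KS2)** $\Sigma_{jj}\ge1$ for all $j$.

Any other positive lower bound in (KS2) is handled by rescaling. For a deterministic $\mu\in\mathbb R^p$ and $0<\lambda\le1$, put
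$$L_\lambda=\frac{(B_n+\|\mu\|_\infty)\ln(pn)}{\lambda},\qquad\Delta_\lambda=\Big(\frac{kL_\lambda^{C_0}}n\Big)^{c_0}.$$
Here $C_0$ is a sufficiently large and $c_0$ a sufficiently small universal constant.

**Theorem 4.1 (Approximation over symmetric sets).** *Assume (KS1) and (KS2), and let $1\le k\le p$. Then*
$$\sup_{K\in\mathcal K_k(\lambda)}|\mathbb P(\mu+T\in K)-\mathbb P(\mu+Q\in K)|\lesssim\Delta_\lambda.$$
*With probability at least $1-C/n$, the same bound holds with $\mathbb P^*(\mu+G\in K)$ in place of $\mathbb P(\mu+T\in K)$.*

For two-sided statistics we use the following condition.

**(KS3)** $\psi(u)=\phi(u_1^q,\dots,u_k^q)$ with $q>1$. The function $\phi:[0,\infty)^k\to\mathbb R$ is nondecreasing in each argument, satisfies $\phi(u)\le\phi(u_{(1)},\dots,u_{(k)})$, and has closed convex sublevel sets.

The requirements on $\phi$ correspond to Conditions (KS4)–(KS6) of [7]. They hold for $\psi(u)=\sum_la_lu_l^q$ with $a_1\ge\dots\ge a_k\ge0$, and for its $q$th root.

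**Theorem 4.2 (Gaussian and multiplier bootstrap approximations for $T_\psi$).** *Assume (KS1) and (KS2), and let $1\le k\le p$. Then*
$$\sup\Big|\mathbb P\big((\mu+T)_{\psi_a}\le t_a\text{ for all }a\big)-\mathbb P\big((\mu+Q)_{\psi_a}\le t_a\text{ for all }a\big)\Big|\lesssim\Delta_\lambda.$$
*The supremum is over all thresholds $t_a$ and all families $\{\psi_a\}$, of any size, satisfying (KS3) with exponents $q_a\ge1+\lambda$. With probability at least $1-C/n$, the same bound holds for the conditional law of $G$ in place of the law of $T$.*

A *$q$-convex symmetric norm* is a norm $\|x\|=x_\psi$ in which $\psi$ satisfies (KS3) with $k=p$. The next result places no restriction on the number of coordinates involved.

**Theorem 4.3 (Displacement of order $n^{-1/2}$).** *Assume (KS1) and (KS2). Let $0<\delta<1/2$ and $h=(L_\lambda/\delta)^{C_0}/\sqrt n$. For every $q$-convex symmetric norm with $q\ge1+\lambda$ and $\|(1,\dots,1)\|=1$, and every $t$,*
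$$\mathbb P(\|\mu+Q\|\le t-h)-\delta\le\mathbb P(\|\mu+T\|\le t)\le\mathbb P(\|\mu+Q\|\le t+h)+\delta.$$

**Proposition 4.1 (Sharpness).** *Each of the following occurs under (KS1) and (KS2) with bounded $B_n$.*

*(i) Let $\mu=0$, $k=p$, $p/n\to\gamma\in(0,\infty)$ and $\psi(u)=\sum_lu_l^2$. For each of the two approximations, there are data for which its Kolmogorov-Smirnov error does not tend to zero.*

*(ii) For a small fixed $\delta$, Theorem 4.3 fails with $h=c/\sqrt n$.*

*(iii) For $k=p=2$, $\mu=(\ln n,\ln n)^{\rm T}$ and $\psi(u)=u_1+u_2$, the Gaussian approximation error does not tend to zero.*

## 5 Combining several sets of top order statistics

Let $\mu=0$, and let $\psi_1,\dots,\psi_s$ satisfy (KS3) with exponents at least $1+\lambda$. Let $\widehat F_a$ be the conditional distribution function of $G_{\psi_a}$. Following [7], set
$$T_F=\min_{a\le s}\{1-\widehat F_a(T_{\psi_a})\},\qquad G_F=\min_{a\le s}\{1-\widehat F_a(G_{\psi_a})\}.$$
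Let $\widehat u_\alpha$ be the conditional $\alpha$th quantile of $G_F$.

**Theorem 5.1 (Gaussian multiplier bootstrap approximation for $T_F$).** *Assume (KS1) and (KS2), and suppose that each $Q_{\psi_a}$ has a continuous distribution. Then*
$$\sup_{0<\alpha<1}|\mathbb P(T_F<\widehat u_\alpha)-\alpha|\lesssim s\Delta_\lambda.$$

Continuity holds for $\psi(u)=\sum_{l\le m}u_l^q$, since this function increases strictly along rays. One may therefore combine all dyadic $m\le k$ with polylogarithmically many exponents $q\ge1+\lambda$, and retain the nearly linear range of $k$.

## 6 A concluding remark

For $q>1$, the largest range of $k$ that is valid under all correlation structures is $n$, up to logarithmic factors. Two questions remain open. One is the optimal value of $c_0$. The other is whether Theorem 4.2 holds for $q=1$ when $\mu=0$. By Proposition 4.1(iii), a proof of the latter would have to use the centering.

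## 7 Technical details

### 7.1 Proof of Lemma 2.1

Choose a moderate $R\ge1$ with $\mathbb P(\|\mu+Q\|_\infty>R)\le\delta/2$. Put $c_1=\mathbb P(N(0,1)\ge6)/2$ and let $0<\sigma<1$. For each integer $m$ with $c_1\sigma/2\le2^m\le8RLp$, define
$$\Theta_m(x)=\min\{\theta:\eta((x-\theta)_+)\le2^m\},\qquad D_m(x)=\mathbb E\Theta_m(x+\sigma Q)-\Theta_m(x).$$
Let $\nu\lesssim\ln(RLp/\sigma)$ be the number of such integers.

The map $(x,\theta)\mapsto\eta((x-\theta)_+)$ is convex. Hence $\Theta_m$ is convex and $D_m\ge0$. Also, $\Theta_m$ is nondecreasing and commutes with adding a scalar, so it is 1-Lipschitz for $\|\cdot\|_\infty$. Therefore
$$\mathbb ED_m(\mu+Q)=\mathbb E\Theta_m(\mu+\sqrt{1+\sigma^2}\,Q)-\mathbb E\Theta_m(\mu+Q)\le\sigma^2\,\mathbb E\|Q\|_\infty.$$
By Markov's inequality, we can choose a moderate $\sigma$ such that, with probability at least $1-\delta$, the vector $x=\mu+Q$ satisfies $\|x\|_\infty\le R$ and $D_m(x)<c_1\sigma$ for all $m$. Fix such an $x$. In the rest of the proof $Q$ is a fresh copy.

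Let $v$ be a subgradient of $\Theta_m$ at $x$, and put
$$Y=v^{\rm T}Q,\qquad J_m=\{j:\operatorname{Var}(Q_j-Y)\le1/4\},\qquad B=A_{\Theta_m(x)-\sigma}(x)\setminus J_m.$$
For $j,l\in J_m$ we have $\operatorname{Var}(Q_j-Q_l)\le1$, so $\Sigma_{jl}\ge1/2$. Thus $J_m$ is contained in a cap. We claim that
$$\eta(B)\le2^m/(c_1\sigma).\tag{3}$$

Let $B'=\{j\in B:Q_j-Y\ge3\}$. Each $j\in B$ belongs to $B'$ with probability at least $2c_1$. Jensen's inequality gives $\mathbb E\eta(B')\ge2c_1\eta(B)$. Since $\eta(B')\le\eta(B)$, the event $\eta(B')\ge c_1\eta(B)$ has probability at least $c_1$.

Every $j\in B'$ satisfies $x_j+\sigma Q_j\ge\Theta_m(x)+\sigma Y+2\sigma$. If (3) fails, then on the event just described,
$$\Theta_m(x+\sigma Q)-\Theta_m(x)-\sigma Y\ge\sigma.$$
The left side is always nonnegative and has mean $D_m(x)<c_1\sigma$. This contradiction proves (3).

Let $J$ be a union of at most $\nu$ caps containing all the $J_m$. For $\theta<-R$, (2) is trivial. For $\theta\ge-R$, take the least admissible $m$ with $2^m\ge2R\eta(A_\theta(x))$. Then $\Theta_m(x)\le\theta$, so (3) gives
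$$\eta(A_{\theta-\sigma}(x)\setminus J)\le2^m/(c_1\sigma).$$
If $A_\theta(x)$ is nonempty, then $2^m\le4R\eta(A_\theta(x))$. If it is empty, the right side is less than one, so the left side is zero. Thus (2) holds with $\Lambda=4R/(c_1\sigma)$. Take $r=\sigma/11$. ∎

### 7.2 Proof of Lemma 2.2

We use the following fact. If finitely many $F_i$ are tame with a common bound and $\beta$ is moderate, then $\beta^{-1}\ln\sum_ie^{\beta F_i}$ is tame, however many terms there are. Indeed, its derivatives are moderate combinations of averages of tensor products of the $D^mF_i$, under weights proportional to $e^{\beta F_i}$. It differs from $\max_iF_i$ by at most $\beta^{-1}$ times the logarithm of the number of terms.

Put $\iota=1/(100\Lambda)$, $u=r^{-1}\ln(2Lp/\iota)$ and $\omega(y)=1/(1+e^{-uy})$. Let $E_{\theta,J}(x)=\eta(w)$, where $w_j=\omega(x_j-\theta)1\{j\notin J\}$. Then
$$\tfrac12\eta(A_\theta\setminus J)\le E_{\theta,J}\le\eta(A_{\theta-r}\setminus J)+\iota.\tag{4}$$
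The first three derivatives of $\ln\omega$ are $\lessapprox1$, so $\ln(\iota^2+E_{\theta,J}^2)$ is tame. Define
$$F=\min_J\max_\theta\ \ln\frac{\iota^2+E_{\theta-10r,J}^2}{\iota^2+E_{\theta,\emptyset}^2}.$$
Here $J$ runs over the at most $(p+1)^\nu$ unions of at most $\nu$ caps, and $\theta$ runs over $r\mathbb Z\cap[-3R,3R]$. By the fact above, some tame $\widetilde F$ is within $1/10$ of $F$.

If $x$ is $(11r,\Lambda)$-regular, then (4) gives $E_{\theta-10r,J}\le2\Lambda E_{\theta,\emptyset}+\iota$. Hence $F(x)\le\ln(8\Lambda^2)$.

Conversely, suppose that $F(x)\le\ln(16\Lambda^2)$ and $\|x\|_\infty\le2R$. By (4), some $J$ satisfies
$$\eta(A_{\theta-10r}\setminus J)\le8\Lambda\eta(A_{\theta-r})+1/6$$
at every grid point. Nonempty sets have $\eta\ge1$, so the right side can be replaced by $9\Lambda\eta(A_{\theta-r})$. Rounding to the grid shows that $x$ is $(8r,9\Lambda)$-regular.

Now multiply a smooth cutoff of $\widetilde F$ by a smooth cutoff of a tame approximation of $\|x\|_\infty$. This gives a tame $\chi$ that equals one on the event of Lemma 2.1, and vanishes unless $x$ is $(8r,9\Lambda)$-regular with $\|x\|_\infty\le2R$. Moving each coordinate by at most $r$ reduces the first regularity parameter by at most $2r$. ∎

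### 7.3 Proof of Proposition 3.1

Assume $M\ne0$. Write $\pi(s)=\mathbb P(x+\sqrt tQ+s\kappa\in K)$ and
$$K_x=\{g:x+\sqrt t\,\Sigma^{1/2}g\in K\}.$$
Fix $0<\alpha<1$, and suppose that $\pi(0)\ge\alpha$. Put $M_0=\alpha M/\|M\|_F$. Take independent vectors $g_0\sim N(0,I-M_0)$ and $\zeta_1,\zeta_2\sim N(0,2M_0)$. Then
$$g=g_0+(\zeta_1+\zeta_2)/2\sim N(0,I),\qquad\zeta=(\zeta_1-\zeta_2)/2\sim N(0,M_0)$$
are independent.

By Pinsker's inequality, $N(0,I+M_0)$ is within $\alpha/2$ of $N(0,I)$ in total variation. The vectors $g+\zeta=g_0+\zeta_1$ and $g-\zeta=g_0+\zeta_2$ are iid given $g_0$. Hence
$$\mathbb P(g+\zeta\in K_x,\ g-\zeta\in K_x)\ge\mathbb P(g+\zeta\in K_x)^2\ge\alpha^2/4.$$
So, with probability at least $\alpha^2/8$ over $g$, the event $E_g=\{\zeta:g+\zeta,\,g-\zeta\in K_x\}$ has probability at least $\alpha^2/8$.

Fix such a $g$ and let $y=x+\sqrt t\,\Sigma^{1/2}g$. Averaging in the coordinates $e^{\lambda x_j}$ shows that $K$ contains the vector with entries
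$$y_j+\lambda^{-1}\ln\mathbb E\big[\cosh(\lambda\sqrt t\,b_j^{\rm T}\zeta)\mid E_g\big].$$
For a centered normal $Y$ and an event $E$, the bound on the normal density gives $\mathbb E[Y^2\mid E]\ge c\,\mathbb P(E)^2\,\mathbb EY^2$. The conditional expectation above is therefore at least $1+c\lambda^2t\alpha^5\kappa_j/\|M\|_F$. Since $\kappa_j\le L\|M\|_F$, we obtain
$$y+s_*\kappa\in K,\qquad s_*=\frac{c\lambda t\alpha^5}{L\|M\|_F}.$$
Thus $\pi(s_*)\ge\alpha^2/8$.

Because $K$ is convex, $\pi$ is log-concave by Prékopa's theorem. For $s\le s_*$, it follows that $\pi(s)\ge\pi(0)(\alpha^2/8)^{s/s_*}$. Consequently, whatever the values of $\pi(0)$ and $s$,
$$\pi(0)-\pi(s)\le\alpha+\frac s{s_*}\ln\frac8{\alpha^2}\le\alpha+\frac{CsL\|M\|_F}{\alpha^6\lambda t}.$$
Optimizing over $\alpha$ completes the proof. ∎

### 7.4 Proof of Proposition 3.2

Write $Q=\sum_i\zeta_i$ with iid $\zeta_i\sim N(0,\Sigma/n)$, independent of the $\xi_i$. A summand $\xi$ of either type satisfies $\mathbb E\|\xi\|_\infty^m\lessapprox n^{-m/2}$ for $m\le6$. By (L3), it also satisfies
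$$n\,\mathbb E(v^{\rm T}\xi)^2\le2\|v\|_\Sigma^2+\|v\|_1^2/k.\tag{5}$$
Taylor's formula and (L3) give the usual Lindeberg bound. If $\|D^2F\|_1$ and $\|D^3F\|_1$ are at most $\beta$, and $W$ is independent of $(\xi_i,\zeta_i)$, then
$$|\mathbb EF(W+\xi_i)-\mathbb EF(W+\zeta_i)|\lessapprox\frac{\beta\epsilon}{n\sqrt k}.\tag{6}$$

Choose a moderate integer $N$ with $4p\exp\{-r^2N/(4L^2)\}\le\delta/N$. The constant $C_1$ is chosen last. Thus $\epsilon$ and $1/n\le\epsilon^2$ can be assumed smaller than any moderate quantity that appears below.

Split the indices into $N$ nearly equal blocks. For a block $I$, write $|I|=tn$, where $1/(2N)\le t\le2/N$, and put
$$U=\sum_{i\in I}\xi_i,\qquad V=\sum_{i\in I}\zeta_i.$$
Hoeffding's inequality and the Gaussian tail bound give
$$\mathbb P(\|U\|_\infty>r)+\mathbb P(\|V\|_\infty>r)\le\delta/N.\tag{7}$$

A *wave* of frequency $\omega$ is a function
$$u\mapsto\frac1{\eta(B)}\sum_{j\in B}\cos(\omega u_j+\varphi_j),$$
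with $B\ne\emptyset$ and arbitrary phases $\varphi_j$. By (1), it is bounded by $\sqrt k$.

We need the following theorem of Zaitsev [16, Theorem 1.1]. A sum of independent centered vectors in $\mathbb R^d$, each of Euclidean norm at most $b$, is within Prokhorov distance $Cd^3b(1+|\ln b|)$ of the centered Gaussian vector with the same covariance.

**Lemma 7.1.** *Let $d$ and $s$ be moderate. Suppose that each component of $f:\mathbb R^p\to\mathbb R^d$ is tame or is a wave of frequency $|\omega|\lessapprox1$. If $C_1$ is large enough, $U$ and $V$ can be coupled so that $\mathbb P(|f(U)-f(V)|>s)\le s$.*

**Proof.** Every component satisfies $\|D^mf_a\|_1\lessapprox\sqrt k$ for $m=1,2,3$. Put $\mathsf A=\mathbb EDf(V)$ and $f^\circ(u)=f(u)-\mathsf Au$.

**Step 1: the nonlinear part has a small gradient.** Let $W$ be a sum over all but one of the indices of $I$, each term being $\xi_i$ or $\zeta_i$. We claim that
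$$\mathbb E\|\nabla f_a^\circ(W)\|_\Sigma^2\lessapprox1.\tag{8}$$
For a tame component, this follows from $\|v\|_\Sigma^2\le L\|v\|_1^2$. For a wave, the left side equals
$$\frac{\omega^2}{\eta(B)^2}\sum_{j,l\in B}\Sigma_{jl}\,\mathbb E[g_j(W_j)g_l(W_l)],\qquad g_j(y)=\sin(\omega y+\varphi_j)-\mathbb E\sin(\omega V_j+\varphi_j).$$
The Hermite expansion gives $|\mathbb E[g_j(V_j)g_l(V_l)]|\le|\Sigma_{jl}|$. By (6) and one more Taylor expansion for the missing summand, replacing $V$ by $W$ changes this expectation by $\lessapprox k^{-1/2}$. Since $|\Sigma_{jl}|k^{-1/2}\le\Sigma_{jl}^2+k^{-1}$, the definition of $\eta$ proves (8).

For a summand $\xi$ independent of $W$, it follows from (5), (8) and Taylor's formula that
$$\mathbb E|f^\circ(W+\xi)-f^\circ(W)|^2\lessapprox\frac1n+\frac k{n^2}\lessapprox\frac1n.\tag{9}$$

**Step 2: a short sub-block acts linearly.** Split $I=I_1\cup I_2$ with $|I_2|=\tau n$. Write $U=U_1+U_2$ and $V=V_1+V_2$ accordingly, and let $\tilde f(u)=\mathbb Ef(u+V_2)$.

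By (9) and the Efron-Stein inequality given $U_1$,
$$\mathbb E\big|f^\circ(U)-\mathbb E[f^\circ(U)\mid U_1]\big|^2\lessapprox\tau.$$
By (6), $|\mathbb E[f(U)\mid U_1]-\tilde f(U_1)|\lessapprox\epsilon$. Therefore
$$\mathbb E|f(U)-\tilde f(U_1)-\mathsf AU_2|\lessapprox\sqrt\tau+\epsilon,$$
with an exponent that does not depend on $\tau$. The same bound holds for $V$.

Choose a moderate $\tau$ small enough. If the $\xi_i$ are bounded, then $|\mathsf A\xi_i|\lessapprox\sqrt{k/n}\le\epsilon$, so Zaitsev's theorem replaces $\mathsf AU_2$ by a Gaussian vector. Adding an independent $N(0,\tau I_d)$ vector costs $\sqrt{\tau d}$ in mean. Hence, with $g\sim N(0,I_d)$ independent, $f(U)$ and $f(V)$ are within Prokhorov distance $s/4$ of
$$\tilde f(U_1)+\sqrt\tau\,\Gamma'^{1/2}g\qquad\text{and}\qquad\tilde f(V_1)+\sqrt\tau\,\Gamma^{1/2}g,$$
respectively. Here $\Gamma=I_d+\mathsf A\Sigma\mathsf A^{\rm T}$ and $\Gamma'=I_d+\mathsf A\Sigma'\mathsf A^{\rm T}$.

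Condition (L3) gives $|y^{\rm T}(\Gamma'-\Gamma)y|\lessapprox\epsilon\,y^{\rm T}\Gamma y$. So replacing $\Gamma'$ by $\Gamma$ costs $\lessapprox\epsilon$ in total variation.

**Step 3: replacement after whitening.** Put $Y=\Gamma^{-1/2}\tilde f$. It remains to compare $Y(U_1)+\sqrt\tau g$ and $Y(V_1)+\sqrt\tau g$ in total variation. For a Borel set $E$, let $h(y)=\mathbb P(y+\sqrt\tau g\in E)$. Its first three derivatives are $\lessapprox1$.

Replace the summands in $I_1$ one at a time, and let $W$ be the sum of the others. We have $\Gamma\succeq I_d$ and $\Gamma\succeq\mathsf A\Sigma\mathsf A^{\rm T}$. Applying (8) to $W+V_2$, together with Jensen's inequality, gives
$$\mathbb E\|\nabla Y_a(W)\|_\Sigma^2\lessapprox1,\qquad\|D^mY_a\|_1\lessapprox\sqrt k\quad(m=1,2,3).\tag{10}$$

For a summand $\xi$, put $Z_1=DY(W)\xi$ and $Z_2=Y(W+\xi)-Y(W)-Z_1$. By (5) and (10),
$$\mathbb E|Z_1|^2\lessapprox\frac1n,\qquad\mathbb E|Z_1|^3\lessapprox\frac{\sqrt k}{n^{3/2}},\qquad|Z_2|\lessapprox\sqrt k\,\|\xi\|_\infty^2.$$
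For the second bound, note that $Z_1$ is either bounded by $\lessapprox\sqrt{k/n}$, or conditionally Gaussian with second moment $\lessapprox k/n$.

The remainder in the second order expansion of $h(Y(W+\xi))$ in $\xi$ is
$$\lessapprox\sqrt k\,\|\xi\|_\infty^3+|Z_1||Z_2|+|Z_2|^2+|Z_1|^3+|Z_2|^3.$$
Its expectation is $\lessapprox\sqrt k\,n^{-3/2}\le\epsilon/n$. The linear terms have mean zero.

The Hessian of $h\circ Y$ is $\sum_ah_aD^2Y_a+\sum_{a,a'}h_{aa'}\nabla Y_a\nabla Y_{a'}^{\rm T}$. Apply the first part of (L3) to the first sum and the second part, with polarization, to the second. By (10), the quadratic terms for $\xi_i$ and $\zeta_i$ differ in mean by $\lessapprox\epsilon/n$.

Summing over $i$ bounds the total variation distance by $\lessapprox\epsilon$. Thus $f(U)$ and $f(V)$ are within Prokhorov distance less than $s$. Strassen's theorem gives a coupling of them, which lifts to a coupling of $U$ and $V$. ∎

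Write $\mathfrak c_l(x)=x_{(1)}+\dots+x_{(l)}$. Also put $H_\theta^J(x)=\sum_{j\in J}(x_j-\theta)_+$, omitting $J$ when it is the full index set. Recall that
$$\mathfrak c_l(x)=\min_\theta\{l\theta+H_\theta(x)\},\tag{11}$$
where the minimum is attained at $\theta=x_{(l)}$.

**Lemma 7.2.** *Let $x$ be $(6r,9\Lambda)$-regular with $\|x\|_\infty\le3R$. There is a positive semidefinite $M$ with $\|M\|_F\lessapprox1$ and the following property. Put $\kappa_j=b_j^{\rm T}Mb_j$, and let $s$ be moderate with $2s(1+\|\kappa\|_\infty)\le r$. If $C_1$ is large enough, $z=x+U$ and $z'=x+V$ can be coupled so that, with probability at least $1-s-\delta/N$,*
$$|\chi(z)-\chi(z')|\le s,\qquad\mathfrak c_l(z'-2s\kappa')\le\mathfrak c_l(z)\le\mathfrak c_l(z'+2s\kappa').\tag{12}$$
*The last two inequalities hold for all $l\le p$ with $\kappa'=\kappa+k^{-1/2}$, and for all $l\le k\wedge p$ with $\kappa'=\kappa$.*

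**Proof.** Write $A_\theta=A_\theta(x)$, and let $J$ be the union of caps in (2). Define
$$M=\sum_\theta\frac{M_{A_\theta}}{\|M_{A_\theta}\|_F}+4\sum_lb_lb_l^{\rm T}.$$
The first sum is over $\theta\in r\mathbb Z\cap[-4R,4R]$ with $A_\theta\ne\emptyset$, and the second is over the centers of the caps. Then $\|M\|_F\lessapprox1$ and
$$\kappa_j\ge1\quad(j\in J),\qquad\sum_{j\in A_\theta}\kappa_j\ge\|M_{A_\theta}\|_F\quad(\theta\in r\mathbb Z).\tag{13}$$

We apply Lemma 7.1 once, to $\chi(x+\cdot)$ together with the functions listed in Steps 1 and 2, at a sufficiently small moderate accuracy. By (7), we may work on the event $\|U\|_\infty\vee\|V\|_\infty\le r$.

**Step 1: coordinates in $J$.** We arrange that
$$H_\theta^J(z'-s)\le H_\theta^J(z)\le H_\theta^J(z'+s)\quad\text{for all }\theta.\tag{14}$$
Assume $J\ne\emptyset$. Put $s_0=s/5$, $\beta=\ln(8p)/s_0$ and $\rho(y)=\beta^{-1}\ln(1+e^{\beta y})$. The first three derivatives of $\ln\rho$ are $\lessapprox1$. Hence the functions
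$$u\mapsto\ln\sum_{j\in J}\rho(x_j+u_j-\theta),\qquad\theta\in s_0\mathbb Z\cap[-5R,5R],$$
are tame. We include them, so that their values at $U$ and $V$ differ by at most $\ln\varrho$, where $\varrho=1+s_0/(10R)$.

Fix a grid point $\theta$ and put $y_j=z_j'-\theta\le9R$. Then
$$H^J_\theta(z)\le\sum_{j\in J}\rho(z_j-\theta)\le\varrho\sum_{j\in J}\rho(y_j).$$
The terms with $y_j\le-s_0$ contribute at most $1/(4\beta)$ to the right side. If there are no other terms, the middle sum is less than $\rho(0)$, and so $H_\theta^J(z)=0$. Each other term contributes at most $y_j+3s_0$. In both cases $H_\theta^J(z)\le H^J_{\theta-4s_0}(z')$.

Rounding to the grid gives the upper bound in (14) for $|\theta|\le4R$. It extends to all $\theta$, because all coordinates of $z$ and $z'$ lie in $[-4R,4R]$. Exchanging $z$ and $z'$ gives the lower bound.

**Step 2: coordinates outside $J$.** We arrange that
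$$|H_\theta^{J^c}(z)-H_\theta^{J^c}(z')|\le\frac s2\,\eta(A_{\theta+4r})\quad\text{for all }\theta.\tag{15}$$
Partition $J^c$ into the moderately many nonempty bands $B_a=\{j\notin J:ar<x_j\le(a+1)r\}$. For $j\in B_a$, both $z_j$ and $z_j'$ lie in $[(a-1)r,(a+2)r]$.

Expand $y\mapsto(y-\theta)_+$ in a cosine series on this interval. The frequencies are $\omega_m=\pi m/(3r)$. For $m\ge1$, two integrations by parts bound the $m$th coefficient by $2r/m^2$. All coefficients vanish unless $(a+2)r>\theta$, and in that case $B_a\subset A_{\theta-2r}\setminus J$. Define the waves
$$f_{a,m}(u)=\frac1{\eta(B_a)}\sum_{j\in B_a}\cos\{\omega_m(x_j+u_j-(a-1)r)\}.$$
The constant terms of the series cancel. By regularity, the left side of (15) is at most
$$18r\Lambda\,\eta(A_{\theta+4r})\sum_a\sum_{m\ge1}\frac{|f_{a,m}(U)-f_{a,m}(V)|}{m^2}.\tag{16}$$

We next bound the high frequencies. For $\omega\le\sqrt n/(2L)$, expansion of the characteristic function of a summand gives
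$$|\mathbb Ee^{i\omega(U_j-U_l)}|\le\exp\{-\omega^2\operatorname{Var}(U_j-U_l)/3\}.$$
If $\Sigma_{jl}<1/2$, the variance is at least $t/2$. If also $\omega^2\ge6L/t$, the last display is at most $1/k$. Hence it is at most $4\Sigma_{jl}^2+1/k$ for every pair $j,l$, and
$$\mathbb Ef_{a,m}(U)^2\le4\qquad\text{whenever}\quad\sqrt{6L/t}\le\omega_m\le\sqrt n/(2L).$$
The same holds for $V$. For larger frequencies, use $|f_{a,m}|\le\sqrt k$.

Let $m_0$ satisfy $\omega_{m_0}^2\ge6L/t$. Under any coupling, the terms with $m>m_0$ in the double sum in (16) have total expectation $\lessapprox1/m_0+\epsilon$, with an exponent independent of $m_0$. Choose a moderate $m_0$ large enough and apply Markov's inequality to these terms. Include the waves with $m\le m_0$ in Lemma 7.1. This proves (15), with total failure probability at most $s+\delta/N$.

**Step 3: absorbing the errors.** Given $\theta$, choose $\theta_0\in r\mathbb Z\cap[\theta+3r,\theta+4r)$ and put $A=A_{\theta_0}$. Then $A\supset A_{\theta+4r}$. For $j\in A$, the numbers $z_j$ and $z_j'\pm2s\kappa_j'$ all exceed $\theta$.

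By (1) and (13),
$$\sum_{j\in A}\kappa_j'\ge\eta(A)/2.\tag{17}$$
This holds always when $\kappa'=\kappa+k^{-1/2}$. It holds for $\kappa'=\kappa$ when $|A|\le k$.

Since $2s\kappa'\ge s1_J+s\kappa'$, (14), (15) and (17) give
$$H_\theta(z)\le H_\theta(z'+s1_J)+s\sum_{j\in A}\kappa_j'\le H_\theta(z'+2s\kappa'),$$
$$H_\theta(z)\ge H_\theta(z'-s1_J)-s\sum_{j\in A}\kappa_j'\ge H_\theta(z'-2s\kappa').$$
Use the first line at $\theta=(z'+2s\kappa')_{(l)}$ and the second at $\theta=z_{(l)}$. In each case $|A|<l$, so (17) is available as required. Now (11) gives (12). ∎

**Proof of Proposition 3.2.** We first record a monotonicity property. If $K\in\mathcal K_m(\lambda)$, $y'\in K$, and $\mathfrak c_l(y)\le\mathfrak c_l(y')$ for all $l\le m$, then $y\in K$. To see this, lower the coordinates of $y$ ranked below $m$ until the inequalities hold for every $l\le p$. This does not affect membership in $K$. The new vector is weakly majorized by $y'$, so it lies below a convex combination of permutations of $y'$, and hence in $K$.

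Replace the blocks one at a time. Condition on the vector $x$ formed by $\mu$ and all the other blocks. Choose a moderate $s\le\delta/(2N)$ small enough for Lemma 7.2, and so that the bound of Proposition 3.1 at $2s$ is at most $\delta/N$.

Put $h=2s/\sqrt k$ in the first case of the proposition, and $h=0$ in the second. We claim that
$$\mathbb E(\chi1_{K-h})(x+V)-\frac{3\delta}N\le\mathbb E(\chi1_K)(x+U)\le\mathbb E(\chi1_{K+h})(x+V)+\frac{3\delta}N.$$
If $x$ does not satisfy the hypothesis of Lemma 7.2, all three expectations are at most $\delta/N$, by Lemma 2.2 and (7). Otherwise, on the event (12), the monotonicity property gives
$$1_{K-h}(z'+2s\kappa)\le1_K(z)\le1_{K+h}(z'-2s\kappa).$$
Proposition 3.1, applied at $x$ and at $x-2s\kappa$, removes the terms $\pm2s\kappa$ at cost $\delta/N$. This proves the claim.

Iterate over the $N$ blocks. The accumulated shift is $Nh\le k^{-1/2}$, and the accumulated error is $3\delta$. Finally, $\mathbb E\chi(\mu+Q)\ge1-\delta$, and (6) gives $\mathbb E\chi(\mu+S)\ge1-2\delta$. Removing $\chi$ completes the proof. ∎

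### 7.5 Proofs of Theorems 4.1, 4.2 and 4.3

**Proof of Theorem 4.1.** We may assume $kL_\lambda^{C_0}\le n$. Take $L$ to be a sufficiently large fixed power of $L_\lambda$. Put $\beta=20B_n\ln(pn)$ and $X_i'=X_i1\{\|X_i\|_\infty\le\beta\}$. By (KS1), $\mathbb P(X_i'\ne X_i)\le2p(pn)^{-20}$. The Cauchy-Schwarz inequality shows that truncation changes each mean and each covariance by at most $C(pn)^{-8}$.

The vectors $\xi_i=(X_i'-\mathbb EX_i')/\sqrt n$ therefore satisfy (L2), and (L3) with $\epsilon=C\sqrt{k/n}$. Apply Proposition 3.2 with $\delta=L\epsilon^{1/C_1}$ and with shift $\mu+\sqrt n\,\mathbb EX_1'$. The result is trivial if this $\delta$ is at least $1/2$. Proposition 3.1 with $M=I$ removes the extra shift, whose maximum norm is at most $C(pn)^{-7}$. This proves the first assertion.

For the bootstrap, we use the following result of Brugiapaglia, Dirksen, Jung and Rauhut [3, Theorem 1.1]. Let $Y_i$ be iid in $\mathbb R^p$ with $\|Y_i\|_\infty\le\beta$, and let $\mathcal T\subset\{v:\|v\|_1\le\sqrt k\}$. Suppose that $0<\epsilon_0<c$ and
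$$n\ge C\beta^2\epsilon_0^{-2}k\ln(ep)\ln^2(k\beta^2/\epsilon_0).$$
Then, with probability at least $1-2\exp\{-\epsilon_0^2n/(k\beta^2)\}$,
$$\sup_{v\in\mathcal T}\Big|\frac1n\sum_i(v^{\rm T}Y_i)^2-\mathbb E(v^{\rm T}Y_1)^2\Big|\lesssim\epsilon_0\Big(1+\sup_{v\in\mathcal T}\mathbb E(v^{\rm T}Y_1)^2\Big).$$

Apply it to $Y_i=X_i'$, with $\mathcal T=\{v:\|v\|_1\le\sqrt k,\ \|v\|_\Sigma\le1\}$ and $\epsilon_0=L^C\sqrt{k/n}$. Let $\widehat\Sigma=n^{-1}\sum_iX_iX_i^{\rm T}-\overline X\,\overline X^{\rm T}$. With probability at least $1-C/n$, no observation is truncated, and Hoeffding's inequality bounds $\|\overline X\|_\infty$ and all entries of $\widehat\Sigma-\Sigma$ by $L^C/\sqrt n$.

By homogeneity, $\Sigma'=\widehat\Sigma$ then satisfies (L3) with $\epsilon=L^C\sqrt{k/n}$, except with probability $C/n$. Given the data, $G$ has the law of a sum of $n$ iid $N(0,\widehat\Sigma/n)$ vectors. Proposition 3.2 proves the second assertion. ∎

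**Proof of Theorem 4.2.** Take $R_0=L_\lambda^C$. By Bernstein's inequality and the Gaussian tail bound, each of $\mu+T$, $\mu+Q$ and $\mu+G$ has maximum norm at most $R_0-1$, except with probability $C/n$. For $G$, this is conditional on data in the event of the preceding proof.

Apply Theorem 4.1 in dimension $2p$, to the data $(X_i,-X_i)$ and the shift $(\mu,-\mu)$. For $\psi$ satisfying (KS3), define
$$K=\big\{y\in\mathbb R^{2p}:y_{(1)}\le R_0,\ \psi\big((y_{(1)})_+,\dots,(y_{(k)})_+\big)\le t\big\}.\tag{18}$$
By (KS3), this is the intersection of $\{y\le R_0\}$ with the sets $\{\phi((y_{j_1})_+^q,\dots,(y_{j_k})_+^q)\le t\}$, over all tuples of distinct indices.

Put $\lambda'=\lambda/R_0$. The function $w\mapsto(\ln w/\lambda')_+^q$ is convex on $(0,e^{\lambda'R_0}]$, because $\lambda'R_0\le q-1$. Hence $K\in\mathcal K_k(\lambda')$, and the same holds for any intersection of such sets. When $\|x\|_\infty\le R_0$, we have $(x,-x)\in K$ exactly when $x_\psi\le t$. The theorem follows after enlarging $C_0$. ∎

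**Proof of Theorem 4.3.** Use the set (18) with all $p$ absolute order statistics, and the truncation above. Apply the first part of Proposition 3.2 with $\delta/10$ in place of $\delta$, with $\epsilon=(\delta/L_\lambda)^C$, and with the auxiliary parameter $k=c\epsilon^2n$.

Suppose first that $k\ge1$. Then the truncation errors and the exceptional probabilities $C/n$ are negligible. A shift of each coordinate by at most $a$ changes the norm by at most $a$. This gives the assertion with a displacement $\lesssim k^{-1/2}$, which is at most $h$ when $C_0$ is large.

If $k<1$, then $\sqrt n\lessapprox1$. For large $C_0$, Markov's inequality gives $\mathbb P(\|T-Q\|_\infty>h)\le\delta$ under any coupling, which implies the assertion. ∎

### 7.6 Proof of Proposition 4.1

(i) Let $X_i=\rho_ig_i$, where $g_i\sim N(0,I_p)$ and, independently, $\rho_i^2$ is uniform on $\{0,2\}$. Then $\Sigma=I_p$, and $|T|^2$ is distributed as $(n^{-1}\sum_i\rho_i^2)\chi_p^2$ with independent factors. Hence $(|T|^2-p)/\sqrt{2p}$ converges to $N(0,1+\gamma/2)$. The corresponding limit for $Q$ is $N(0,1)$.

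For the bootstrap, take $X_i\sim N(0,I_p)$. Standard properties of Wishart matrices give
$$\operatorname{tr}\widehat\Sigma=p+O_P(1),\qquad\operatorname{tr}\widehat\Sigma^2/p\to1+\gamma\ \text{in probability},\qquad\|\widehat\Sigma\|_{\rm op}=O_P(1).$$
By Lyapunov's theorem, the conditional limit of $(|G|^2-p)/\sqrt{2p}$ is $N(0,1+\gamma)$.

(ii) In the first example, take $p=n^2$ and $\|x\|=|x|/\sqrt p$. Then $\sqrt n(\|T\|-1)$ converges to $N(0,1/4)$, whereas $\sqrt n(\|Q\|-1)$ tends to zero in probability. Take $t=1-2c/\sqrt n$.

(iii) Let $X_{11}$ be a fair sign. Independently, set $X_{12}=-X_{11}$ with probability $1-n^{-2}$, and $X_{12}=X_{11}$ otherwise. Then $T_1+T_2=0$ with probability at least $1-1/n$, while $Q_1+Q_2$ is a nondegenerate centered normal variable. All coordinates of $\mu+T$ and $\mu+Q$ are positive with probability tending to one. The two distribution functions at $t=2\ln n$ therefore tend to $1$ and $1/2$. ∎

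### 7.7 Proof of Theorem 5.1

Let $F_a$ be the distribution function of $Q_{\psi_a}$, and put
$$m(x)=\min_a\{1-F_a(x_{\psi_a})\},\qquad H(u)=\mathbb P(m(Q)<u).$$
Each $F_a(Q_{\psi_a})$ is uniform, so $H$ is $s$-Lipschitz. Each set $\{m\ge u\}$ is an intersection of sublevel sets of the $\psi_a$.

Let $\Delta=C\Delta_\lambda$. By Theorem 4.2, the distribution function of $m(T)$ is within $\Delta$ of $H$. With probability at least $1-C/n$, the same holds for the conditional distribution function of $m(G)$, and $\max_a\|\widehat F_a-F_a\|_\infty\le\Delta$.

On that event, $|T_F-m(T)|\le\Delta$, and the conditional distribution function of $G_F$ is within $(s+1)\Delta$ of $H$. Thus $|H(\widehat u_\alpha)-\alpha|\le(s+1)\Delta$. This places $\widehat u_\alpha$ between two deterministic points at which $H$ is within $(s+1)\Delta$ of $\alpha$. Comparing $m(T)$ with these points, shifted by $\Delta$, proves the theorem. ∎
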